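# The Delay Cost of Simultaneous Starts in Full-duplex Systems with Random Packet Lengths under Symmetric Poisson Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**

In practical full-duplex communication, the two nodes must start transmitting together. A pair of unequal packets holds the band for the longer of the two lengths, so it can pay to buffer a packet until a partner of similar length appears. In this study, we determine the delay that this requires. We assume Poisson traffic of the same intensity $\rho<1$ in both directions, and a common length density $f$ that is continuous and positive on a compact interval of positive lengths. A transmission carries at most one packet per direction, and the scheduler sees both queues and may reorder them. As $\varepsilon\to0$, the least mean waiting time at band occupancy at most $\rho+\varepsilon$ is asymptotic to $\frac{\omega}{8\pi}(\int\sqrt f)^2\,\varepsilon^{-1}\ln(1/\varepsilon)$. The universal constant $\omega\in[1,10/9]$ is defined by a Monge–Ampère equation on a square. Knowledge of all future arrivals reduces the leading term by a factor of exactly two. In contrast, a waiting time of $O(1/\varepsilon)$ suffices if the nodes may start separately or if all lengths are equal.

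## I. Introduction

Self-interference cancellation allows two radios to send to each other in one band at the same time [1]. Kobayashi, Saruwatari, and Watanabe [2] observed that this frees the band only when both nodes have something to send, and they bounded the tradeoff between band occupancy and waiting time obtained by buffering. They distinguished *ideal* full-duplex communication from *practical* full-duplex communication, in which the two directions must start together. A related tradeoff for network coding was studied in [3]. In both studies, all packets have the same length.

When lengths vary, finding a partner is no longer enough. Packets of lengths 1 and 1.5 that start together leave one direction unused for half a time unit. The occupancy can approach its minimum only if almost every packet finds a partner of almost the same length. We ask how much waiting this takes under the best possible buffering strategy.

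This is a bipartite matching problem with delays [4], [5], in a plane whose axes are time and packet length. For static random matching in the plane, the order of the cost was found in [6] and the constant for quadratic cost in [7]. Armegioiu, Goldman, Grotto, and Trevisan [8] recently characterized the constants for all finite Euclidean power costs, using a martingale indexed by scale and a self-similar Monge–Ampère flow. For dynamic matching on a line with a fixed stock of supply, Kanoria [9] used time as a second dimension and determined the cost up to a logarithmic factor. He later showed that an online policy comes within a constant factor of a clairvoyant one [10]. To our knowledge, the sharp online constant and the exact value of foresight have not been determined for these dynamic problems.

In this study, we determine both for the full-duplex link. Under the assumptions of Section II, the main contributions are as follows.

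- We prove that the least mean waiting time of a causal policy with occupancy at most $\rho+\varepsilon$ is
$$(1+o(1))\,\frac{\omega}{8\pi}\Big(\int\sqrt f\Big)^2\,\frac{\ln(1/\varepsilon)}{\varepsilon}\qquad(\varepsilon\to0).$$
- We prove that the corresponding value for clairvoyant policies is asymptotically one half of this.
- We show that the logarithm requires both random lengths and simultaneous starts. If either is removed, $O(1/\varepsilon)$ is achievable.

The scale-by-scale mechanism that produces a Monge–Ampère equation is that of [8], and our clairvoyant constant is a counterpart of their result for the $\ell^1$ norm. The new parts are the causal upper and lower bounds and their realization on a link of finite capacity. The factor of two arises because a causal policy can spread the imbalance created by an arrival over only half of the directions in the plane.

Section II describes the system, and Section III reduces the tradeoff to a weighted cost. Sections IV and V bound this cost from above and below. Section VI derives the mean waiting time, and Section VII concludes.

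## II. System Model

Packets arrive at an access point (AP) and a user terminal (UT) as independent Poisson processes on $\mathbb R$, each of rate $\lambda$. Their lengths are independent and are known on arrival. The length density $f$ is continuous and positive on $[b_-,b_+]$ and zero elsewhere, where $0<b_-<b_+$. The traffic intensity $\rho=\lambda\int xf(x)\,dx<1$ is fixed.

A policy sees both queues, may serve packets in any order, and may use a random seed independent of the traffic. It sends every packet once, without fragmentation and not before its arrival. We consider the steady state, meaning that the schedule and the arrivals are jointly stationary. We compare three systems.

1) Ideal Full-duplex Communication

   Each node sends one packet at a time and may start regardless of the other node.

2) Practical Full-duplex Communication with a Causal Policy

   A transmission is either one packet or an AP packet and a UT packet that start together. A pair of lengths $x,y$ occupies the band for $\max(x,y)$, and transmissions do not overlap. The transmissions started by time $t$ depend only on the seed and the arrivals up to $t$.

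3) Practical Full-duplex Communication with a Clairvoyant Policy

   Transmissions are as in system 2, but the schedule may depend on all arrivals.

We treat the practical systems together by setting $\chi=1$ in the causal case and $\chi=1/2$ in the clairvoyant case. The band occupancy $\beta$ is the fraction of time during which the band is in use. The mean waiting time $W$ is measured from arrival to the end of transmission. Let $W_\chi(\varepsilon)$ be the infimum of $W$ over policies with $\beta\le\rho+\varepsilon$.

We use Little's law, Loynes' construction, and Kingman's bound [11]. The last states that a random walk whose steps have mean $-a<0$ and variance $s^2$ has expected supremum at most $s^2/(2a)$.

## III. Band Occupancy and Weighted Cost

### *A. Basic Relations*

Define the *mismatch* of a pair as $|x-y|$, and that of a packet sent alone as its length. Let $D$ be the mean mismatch per unit time. Let $S$ be the mean number of packets that have arrived but have not started transmission.

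**Lemma 1 (Band Occupancy and Mismatch):** *In practical full-duplex communication,*
$$\beta=\rho+D/2,\qquad 0\le W-S/(2\lambda)\le b_+.\tag{1}$$

*Proof:* The duration of a transmission is half the sum of its total packet length and its mismatch. Packet length is sent at rate $2\rho$, which gives the first relation. The second is Little's law. ■

**Lemma 2 (Systems without the Logarithm):** *Ideal full-duplex communication has a causal policy with $\beta\le\rho+\varepsilon$ and $W=O(1/\varepsilon)$. The same holds for practical full-duplex communication if all packets instead have equal length.*

*Proof:* See Appendix A. ■

In view of (1), we study the *weighted cost* $S/m+mD$ for a large parameter $m$.

### *B. The Constant*

Let $K=[-1,1]^2$. For a bounded convex domain in dimension at least two and any $p>0$, the equation $\det\nabla^2u=|u|^{-p}$ with zero boundary values has a unique nonzero convex solution that is smooth inside and continuous up to the boundary [12]. Thus, there is a unique concave function $w$, positive and smooth inside $K$ and continuous on $K$, with
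$$w^2\det\nabla^2w=1\ \text{ inside }K,\qquad w=0\ \text{ on }\partial K.\tag{2}$$
By symmetry and concavity, $\max w=w(0)$. We set
$$\omega=w(0)^2,\qquad\kappa=\sqrt{\chi/\pi},\qquad c=\kappa w(0),\qquad\Gamma(m)=c\sqrt{2\lambda\ln m}\int\sqrt f .$$

**Lemma 3 (Properties of $w$):** *We have $1\le\omega\le10/9$. The function $L(\xi)=\max_{P\in K}\{P\cdot\xi+w(P)\}$ is smooth and Lipschitz on $\mathbb R^2$, and $L(\xi)\ge|\xi|_1$. The maximizer $P$ is interior, and $\nabla^2L(\xi)$ is positive definite with $\sqrt{\det\nabla^2L(\xi)}=w(P)$.*

*Proof:* See Appendix B. ■

### *C. Normalization and Scales*

Divide $[b_-,b_+]$ into $n$ intervals $I_i$ of equal width $\Delta$, called *classes*, and let $f_i$ be the average of $f$ on $I_i$. A *frame* is the product of a time interval of duration $m^2\Delta$ and a class. The map
$$(t,x)\mapsto\sqrt{2\lambda f_i}\,\Big(\frac tm,\ \frac m{f_i}\int_{\inf I_i}^xf\Big)\tag{3}$$
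takes a frame to a square of side $R_i=m\Delta\sqrt{2\lambda f_i}$, and takes its arrivals to a Poisson process of unit intensity. The weighted length $|dt|/m+m|dx|$ becomes the $\ell^1$ length divided by $\sqrt{2\lambda f_i}$, up to a factor that tends uniformly to 1 as $n\to\infty$. Apart from this factor, a normalized length of $cR_i^2\sqrt{\ln R_i}$ in every frame corresponds to a weighted length per unit time of
$$\sum_i c\,\Delta\sqrt{2\lambda f_i\ln R_i}.\tag{4}$$
The ratio of (4) to $\Gamma(m)$ tends to 1 when $m\to\infty$ and then $n\to\infty$.

In normalized coordinates $z=(t,x)$, let $N=\sum_p\sigma_p\delta_p$ be a unit Poisson process with independent fair signs. We take $\sigma_p=1$ for AP packets and write $p=(t_p,x_p)$. For deterministic $g$, the integral $\int g\,dN$ has mean zero and second moment $\|g\|_2^2$. Its odd cumulants vanish, and its cumulant of order $2i$ is $\int g^{2i}$. Hence, for every even $\ell$,
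$$\Big(\mathrm E\Big|\int g\,dN\Big|^\ell\Big)^{1/\ell}\le C_\ell(\|g\|_2+\|g\|_\infty).\tag{5}$$

Both bounds use the same scales. Fix $\eta\in(0,1)$ and an integer $h\ge3$. For a large side $R$, put
$$T=\ln R,\quad G=\lceil T\rceil^6,\quad M=G^h,\quad J=\lfloor T/\ln M\rfloor,\quad r_j=RM^{j-J}.$$
A *level-$j$ square* has side $r_j\ge1$, where $0\le j\le J$. For $j\ge1$, it splits into $M^2$ squares $q$ of level $j-1$. Let $z_q$ be a corner of $q$ with the earliest time $t_q$. Finally, put
$$u_j=Gr_{j-1},\quad v_j=r_j/G,\quad\Lambda=\ln(v_j/u_j)=(h-2)\ln G,\quad T_j=\eta T+j\Lambda .$$
Then $\Lambda\asymp\ln T$, $J=o(T)$, $J\Lambda\le T$, and $J\Lambda/T\to1-2/h$.

Let $\theta_j:\mathbb R\to[0,1]$ be smooth, supported in $[\ln u_j,\ln v_j]$, and equal to 1 on $[\ln u_j+1,\ln v_j-1]$, with derivatives bounded independently of $j$ and $R$. Constants $C$ may depend on $\eta$ and $h$, but not on $j$ or $R$. We write $\langle\cdot\rangle_Q$ for the average over $Q$, and $\nabla^\perp=(\partial_x,-\partial_t)$.

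## IV. An Upper Bound on the Weighted Cost

We first construct a vector field with divergence $N$. Its time component represents buffered packets, and its length component represents mismatch. We then round the field to a pairing rule and place the pairs on the link.

Fix a smooth probability density $\mu$ supported in $\{t>0,\ 1/2<|z|<1\}$, and define
$$\mu_r(z)=r^{-2}\mu(z/r),\qquad k_{u,v}(z)=\int_u^v\frac zr\,\mu_r(z)\,dr .$$
Then $\operatorname{div}k_{u,v}=\mu_u-\mu_v$, where $\mu_0=\delta_0$. The kernel is $O(1/|z|)$ and is supported in $\{t\ge0,\ u/2\le|z|\le v\}$. Write $z=|z|e_\vartheta$ with $e_\vartheta=(\cos\vartheta,\sin\vartheta)$. For $u\le|z|\le v/2$, the kernel equals $a(\vartheta)e_\vartheta/|z|$, where $a$ is the angular density of $\mu$. Set
$$k_j=k_{u_j,v_j},\qquad s_j=\kappa\sqrt{(1+\eta)T_j},\qquad L_j(\xi)=s_jL(\xi/s_j)=\max_{P\in K}\{P\cdot\xi+s_jw(P)\}.$$

**Lemma 4 (A Field of Small Cost):** *Let $R$ be large. For every level-$j$ square $Q$ and every $\xi\in\mathbb R^2$, there is a random smooth function $\Psi$, compactly supported inside $Q$, such that $\Xi=\xi+\sum_{i=1}^jk_i*N+\nabla^\perp\Psi$ satisfies*
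$$\mathrm E\langle|\Xi|_1\rangle_Q\le(1+\eta)L_j(\xi)+C_1jT^{-1/2},\tag{6}$$
$$\big(\mathrm E\langle|\Xi|^2\rangle_Q\big)^{1/2}\le(|\xi|^2+C_2j\Lambda)^{1/2}+j/T.\tag{7}$$
*The function $\Psi$ depends only on points within distance $r_j$ of $Q$. In the causal case, $\Psi(t,\cdot)$ depends only on points before time $t$.*

*Proof:* We use induction on $j$, starting with $\Psi=0$ at $j=0$. The kernels $k_i$ have disjoint supports, so $\sum_{i\le j}k_i*N$ has variance at most an absolute constant times $j\Lambda$. Its mean $\ell^1$ norm at a point is therefore at most $C_0\sqrt T$. If $|\xi|_1\ge C_0\sqrt T/\eta$, the choice $\Psi=0$ works.

Otherwise, $\xi/s_{j-1}$ lies in a fixed compact set. Let $P$ be the maximizer for $L(\xi/s_{j-1})$, and let $A=\nabla^2L(\xi/s_{j-1})$. By Lemma 3, $A$ ranges over a compact set of positive definite matrices.

First, we adapt the kernel to $A$. The integral of $1/(e_\vartheta^\top Ae_\vartheta)$ over a half circle is $\pi/\sqrt{\det A}=\pi/w(P)$. In the clairvoyant case, let $\zeta\equiv1$ on the circle. In the causal case, let $\zeta$ be a smooth cutoff with values in $[0,1]$, supported in $(-\pi/2,\pi/2)$ and equal to 1 on nearly all of that interval. Let $a_A$ be the probability density proportional to $\zeta(\vartheta)/(e_\vartheta^\top Ae_\vartheta)$. We can fix $\zeta$ so that, for all the matrices in question,
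$$\int a_A^2\,e_\vartheta^\top Ae_\vartheta\,d\vartheta\le\Big(\int\frac{\zeta\,d\vartheta}{e_\vartheta^\top Ae_\vartheta}\Big)^{-1}\le(1+\eta)\kappa^2w(P).\tag{8}$$
Define
$$\psi_A(z)=\theta_j(\ln|z|)\int_{-\pi}^{\vartheta}(a_A-a),\qquad k_A=k_j+\nabla^\perp\psi_A .$$
Both densities have integral 1, so $\psi_A$ is smooth, and in the causal case it vanishes for $t\le0$. The kernel $k_A$ is supported in $u_j/2\le|z|\le v_j$ and satisfies $|k_A|\le C/|z|$ and $|\nabla k_A|\le C/|z|^2$. It equals $a_A(\vartheta)e_\vartheta/|z|$ for $3u_j\le|z|\le v_j/3$. Thus,
$$\int k_A^\top Ak_A\le(1+\eta)\kappa^2w(P)\Lambda+C.\tag{9}$$

Next, let $Q^\circ$ be the part of $Q$ farther than $v_j$ from $\partial Q$, and put
$$\Psi'=\sum_{p\in Q^\circ}\sigma_p\psi_A(\cdot-p),\qquad X=k_j*N+\nabla^\perp\Psi',\qquad Y_q=X(z_q).$$
The vector $Y_q$ depends only on points at distance at least $u_j/2$ from $z_q$. It is therefore independent of the points within distance $r_{j-1}$ of $q$. In the causal case, it is known at time $t_q$. Let $\Psi_q$ be the function given by induction for $q$ and $\xi+Y_q$, and set $\Psi=\Psi'+\sum_q\Psi_q$. This function has the required dependence on the points.

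It remains to estimate the cost. On $q$, the field $\Xi$ differs from the field of the induction hypothesis by $X(z)-Y_q$, whose root mean square is at most $Cr_{j-1}/u_j=C/G$. Also, $\mathrm EY_q=0$, $\mathrm E|Y_q|^2\le C\Lambda$, and $\mathrm E|Y_q|^3\le C\Lambda^{3/2}$ by (5). Conditioning on $Y_q$ and using Minkowski's inequality gives (7).

For all but a fraction $O(1/G)$ of the subsquares, $\mathrm E[Y_q^\top AY_q]$ is the integral in (9). Since $L$ is smooth and Lipschitz, its second-order Taylor remainder at $\xi/s_{j-1}$ is at most $C|y|^3$ for every increment $y$. Consequently,
$$\frac1{M^2}\sum_q\mathrm EL_{j-1}(\xi+Y_q)\le L_{j-1}(\xi)+\frac{(1+\eta)\kappa^2\Lambda}{2s_{j-1}}\,w(P)+CT^{-1/2}.$$
The coefficient of $w(P)$ is $s_j-s_{j-1}+O(\Lambda^2T^{-3/2})$. Moreover, $L_{j-1}(\xi)+(s_j-s_{j-1})w(P)\le L_j(\xi)$. This proves (6). ■

**Lemma 5 (Pairing within a Frame):** *For every $\delta>0$ and all large $R$, there is a rule that releases the packets of $Q=[0,R]^2$ by time $3R$, in pairs of opposite sign or alone, with the following properties. The rule is causal when $\chi=1$.*

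1. *The total holding time plus the sum of $|x_p-x_{p'}|$ over the pairs has mean at most $(c+\delta)R^2\sqrt T$.*
2. *The number $H(t)$ of packets held satisfies $\mathrm E\int H(t)^2dt\le C_\delta R^3T$.*
3. *All unpaired packets are released at time $3R$, and their number has second moment $O(R^2)$.*

*Proof:* Let $N_Q$ be the signed arrivals in $Q$. Extend them to a process $N$ on the plane by dummy points drawn from the seed. Take $\Psi$ from Lemma 4 with $j=J$ and $\xi=0$, and define
$$k(t,x)=k_{0,R}(t,x)+\Big(\int_{-\infty}^t\mu_R(s,x)\,ds,\ 0\Big),\qquad\Xi=k*N_Q+\nabla^\perp\Psi .$$
Then $\operatorname{div}\Xi=N_Q$, and $\Xi$ is supported in $\{t\ge0,\ -R\le x\le2R\}$. For $t\ge2R$, only the second part of $k$ contributes. That part is $O(1/R)$, so $\mathrm E|\Xi|^2=O(1)$ there.

We split $\Xi$ into four terms.

- The first is the field of Lemma 4, restricted to $Q$.
- The second is $\sum_jk_j*N_Q-1_Q\sum_jk_j*N$. It has variance $O(T)$ and vanishes farther than $R/G$ from $\partial Q$.
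- The third is $(k-k_{0,1}-\sum_jk_j)*N_Q$. The kernel $k_{1,R}-\sum_jk_j$ is $O(1/|z|)$ and vanishes on the annuli $u_j\le|z|\le v_j/2$. The variance is therefore $O(T-J\Lambda+J+1)=O(T/h)$, with an absolute constant.
- The fourth is $k_{0,1}*N_Q$, whose mean absolute value is $O(1)$.

Since $L_J(0)\le(1+\eta)c\sqrt T$, choosing $\eta$ small and $h$ large gives
$$\mathrm E\int_{t\le2R+1}|\Xi|_1\le(c+\delta/2)R^2\sqrt T.\tag{10}$$
The time component of $k_{0,1}$ is nonnegative, vanishes outside $0\le t\le1$, and has $x$-integral at most 1. Thus, the fourth term contributes to $\int|\Xi_1(t,x)|\,dx$ at most the number of arrivals in $[t-1,t]$. Applying Cauchy–Schwarz to the other three terms, and using (7), we obtain
$$\mathrm E\int_0^{2R+1}\Big(\int|\Xi_1(t,x)|\,dx\Big)^2dt\le CR^3T.\tag{11}$$

Next, we round the field with a common random threshold. Let $U_1,U_2,U_3$ be independent and uniform on $(0,1)$. Use the steps $t_i=i+U_1$, up to the first one after $2R$, and the cells $(x_{l-1},x_l]$ with $x_l=l+U_2$. Define the integers
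$$F_{i,l}=\Big\lfloor U_3+\int_{-\infty}^{t_i}\Xi_2(s,x_l)\,ds\Big\rfloor,\qquad d_{i,l}=F_{i,l}-F_{i-1,l},$$
$$y_{i,l}=N_Q\big((-\infty,t_i]\times(x_{l-1},x_l]\big)-F_{i,l}+F_{i,l-1}.$$
Thus, $y_{i,l}$ is the signed content of cell $l$ if $d_{i,l}$ units are transferred from cell $l$ to cell $l+1$ at step $i$. Without rounding, it would equal the integral of $\Xi_1(t_i,\cdot)$ over the cell, by the divergence theorem. Since $\mathrm E|\lfloor U_3+a\rfloor-\lfloor U_3+a'\rfloor|=|a-a'|$, the mean of $\sum_{i,l}(|y_{i,l}|+|d_{i,l}|)$ is at most the left side of (10). In addition,
$$\sum_l|y_{i,l}|\le\int|\Xi_1(t_i,x)|\,dx+O(R).\tag{12}$$

Finally, we turn transfers into pairs. We keep signed tokens in the cells. Each token is linked either to a held packet of the same sign or to a token of the opposite sign. A step consists of three operations.

1. Each new packet places a token in its own cell, joined to it by a link of length 0.
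2. Each unit transfer creates a negative token in the sending cell and a positive token in the receiving cell, joined by a link of length 1.
3. While a cell contains two opposite tokens, we delete them and join their links, adding the lengths. A closed loop is discarded. If the new link joins two packets, they have opposite signs and are released as a pair.

After step $i$, cell $l$ contains $|y_{i,l}|$ tokens. Every held packet has its own token, so at most $\sum_l|y_{i,l}|$ packets are held. The length of a link is at least the distance between the cells at its ends. Hence, the total cell distance of the released pairs is at most $\sum|d_{i,l}|$. Rounding to steps and cells adds at most 2 per packet to the cost.

Packets that remain after the last step are released alone at time $3R$. By (12) and the bound on $\Xi$ for $t\ge2R$, their number has second moment $O(R^2)$, and holding them costs $O(R^2)$ on average. The three properties now follow from (10)–(12). ■

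**Theorem 1 (An Upper Bound on the Weighted Cost):** *In each practical system, there are policies with $S/m+mD\le(1+o(1))\Gamma(m)$ as $m\to\infty$.*

*Proof:* Fix $\delta$ and a large $n$. Cut each class into consecutive frames, with an independent uniform phase for each class. Apply Lemma 5 to every frame through (3), using independent seeds. Released pairs and single packets join one first-come, first-served queue for the band.

By property 1 and (4), holding and the mismatch of pairs contribute at most $(1+\delta/c)\Gamma(m)$ to the weighted cost, up to a factor that tends to 1 as $m\to\infty$ and then $n\to\infty$. By property 3, single packets contribute $O(m\sum_iR_i/(m^2\Delta))=O(n)=o(\Gamma(m))$. It remains to show that the queue for the band is negligible.

Let $H_i(t)$ be the number of packets of class $i$ not yet released. Put $b_i=\sup I_i$ and $B(t)=\frac12\sum_ib_iH_i(t)$. At most three frames of a class are active at once, so property 2 gives $\mathrm EH_i(t)^2\le3C_\delta R_i^2\ln R_i$. The classes are independent. Therefore,
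$$\operatorname{Var}B(t)\le C\gamma^2,\qquad\gamma=m\sqrt{(\ln m)/n},$$
where $C$ does not depend on $n$.

Twice the number of released transmissions equals the number of released packets plus the number of singles. The work released in $(s,t]$ is therefore at most
$$A_1(s,t]+A_2(s,t]+B(s)-B(t),$$
where $A_1$ counts $b_i/2$ for each arrival of class $i$, and $A_2$ counts $b_i/2$ for each single released. Put $\nu=(1-\rho)/4$, and take $n$ large enough that $\lambda\Delta\le\nu$. By Loynes' formula, the stationary workload at time $t$ is at most
$$\sup_{s\le t}\{A_1(s,t]-(1-2\nu)(t-s)\}+\sup_{s\le t}\{A_2(s,t]-\nu(t-s)\}+\sup_{s\le t}\{B(s)-B(t)-\nu(t-s)\}.$$

The process $A_1$ is compound Poisson with bounded jumps and mean rate at most $1-3\nu$, so the first term has mean $O(1)$. For the second term, give each class the drift $\nu/n$. Its singles form i.i.d. batches at intervals $m^2\Delta$, with second moment $O(R_i^2)$. Counting the most recent batch separately and applying Kingman's bound to the others gives a total mean of $O(m)$.

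For the third term, define the identically distributed variables
$$X_l=|B(t-(l+1)\gamma)-\mathrm EB|+b_+\,\#\{\text{arrivals in }(t-(l+1)\gamma,\ t-l\gamma]\}.$$
They satisfy $\mathrm EX_l^2\le C\gamma^2$. Since $B$ increases only at arrivals, the third term is at most $|B(t)-\mathrm EB|+\sum_{l\ge0}(X_l-\nu l\gamma)^+$. Its mean is at most $C\gamma+\mathrm EX_0+\mathrm EX_0^2/(2\nu\gamma)=O(\gamma)$.

The queue therefore has a stationary version, which depends causally on the releases. The number of packets waiting in it is at most $2/b_-$ times the workload. It adds at most $C\sqrt{(\ln m)/n}+O(1)$ to $S/m$. Letting $m\to\infty$, then $n\to\infty$, and then $\delta\to0$ proves the theorem. ■

## V. A Lower Bound on the Weighted Cost

We assign to each packet a path in the time–length plane. The path runs in the time direction from the arrival to the start of transmission. It then runs in the length direction to the midpoint of the two lengths in the pair, or to length 0 if the packet is sent alone. The mean weighted length of all paths per unit time is $S/m+mD$. For a frame, normalized to a square $Q$, let $\operatorname{Len}(Q)$ be the total normalized length of the paths inside $Q$.

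We bound this length by test functions, as in [6]. For causal policies we also use martingale terms of mean zero, in the spirit of information relaxation [13]. A *certificate* on $Q$ has a *field* $\Phi$ and a *gain* $g$, defined as follows. All functions are smooth and compactly supported inside $Q$.

- In the clairvoyant case, a certificate is a function $\psi$ determined by the signed points of $Q$. We set $\Phi=\nabla\psi$ and $g=\int\psi\,dN$.
- In the causal case, it is a family $(\varphi_p)$, indexed by the points of $Q$ and bounded in $C^1$ by a deterministic constant. Each $\varphi_p$ is determined by the position of $p$ and the signed points of $Q$ strictly before $t_p$. We set
$$\Phi(t,x)=\sum_{p:\,t_p\le t}\sigma_p\nabla\varphi_p(t,x),\qquad g=\sum_p\varphi_p(p).$$

**Lemma 6 (Duality):** *If a certificate always satisfies $|\Phi|_\infty\le a$ on $Q$, then every policy of the corresponding type with $S<\infty$ satisfies $\mathrm Eg\le a\,\mathrm E\operatorname{Len}(Q)$.*

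*Proof:* Let $I$ be the sum, over all packets, of the sign of the packet times the integral of $\Phi$ along its path. The paths are parallel to the axes, so $|I|\le a\operatorname{Len}(Q)$. Partners have opposite signs and a common endpoint, and single packets end outside $Q$. In the clairvoyant case, this gives $I=-g$.

In the causal case, the same cancellation shows that the term of $\Phi$ indexed by $p$ contributes
$$-\sigma_p\sum_{p'}\sigma_{p'}\,\varphi_p\big(\max(t_p,t_{p'}),x_{p'}\big)$$
to $I$. The sum runs over the packets $p'$ whose transmission has not started strictly before $t_p$. Neither this set nor $\varphi_p$ depends on $\sigma_p$. Averaging over $\sigma_p$ leaves only the term $p'=p$, so $\mathrm EI=-\mathrm Eg$. The sums are integrable because the backlog at the start of the frame has finite mean and is independent of later arrivals. ■

Put $V_j(P)=\kappa\sqrt{T_j}\,w(P)$.

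**Lemma 7 (A Certificate of Large Gain):** *Let $R$ be large. For every level-$j$ square $Q$ and every $P\in K$, there is a certificate such that $|P+\Phi|_\infty\le1+2jT^{-2}$ always holds on $Q$, and*
$$\frac{\mathrm Eg}{|Q|}\ge V_j(P)-V_0(0)-C_3jT^{-1/2},\qquad(\mathrm Eg^2)^{1/2}\le j|Q|.\tag{13}$$

*Proof:* The zero certificate works if $V_j(P)\le V_0(0)$, and in particular if $j=0$. Otherwise, $w(P)\ge w(0)\sqrt{\eta/(1+\eta)}$, so $P$ lies in a fixed compact subset of the interior of $K$. Choose $d>0$ such that the closed $2d$-neighborhood of this subset is also interior. We proceed by induction on $j$.

First, we define a test function. Let $A=-\nabla^2w(P)$ and $|z|_A=(z^\top A^{-1}z)^{1/2}$, and put
$$\varphi(z)=\int_{\ln|z|_A}^\infty\theta_j(s)\,ds,\qquad\alpha=\frac{\kappa w(P)}{\sqrt{T_{j-1}}}.$$
Then $\Lambda-2\le\varphi(0)\le\Lambda$. For $i=1,2,3$, the derivative $\nabla^i\varphi$ is bounded by $C|z|^{-i}$ and is supported in $u_j/C\le|z|\le Cv_j$. Let $\mathbb H$ be the half-plane $\{t\ge0\}$ in the causal case and $\mathbb R^2$ in the clairvoyant case. The substitution $z=A^{1/2}y$ and the evenness of $\varphi$ give
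$$\int_{\mathbb H}\nabla\varphi^\top A\nabla\varphi\le\frac\pi\chi\sqrt{\det A}\;\Lambda=\frac{\Lambda}{\kappa^2w(P)}.\tag{14}$$

Let $Q^\circ$ be the set of positions $p$ for which $\varphi(\cdot-p)$ is supported inside $Q$, so that $|Q^\circ|\ge(1-C/G)|Q|$. Define a preliminary certificate by $\varphi_p=\alpha\varphi(\cdot-p)1\{p\in Q^\circ\}$ in the causal case, and by $\psi=\sum_p\sigma_p\varphi_p$ in the clairvoyant case. Denote its field by $\Phi^0$ and its gain by $g^0$. In both cases,
$$\mathrm Eg^0=\alpha\varphi(0)|Q^\circ|\ge\alpha(\Lambda-C)|Q|,\qquad\big(\mathrm E(g^0)^2\big)^{1/2}\le C\alpha\Lambda|Q|\le|Q|.\tag{15}$$
Indeed, the causal gain is $\alpha\varphi(0)$ times a Poisson count. The clairvoyant gain has an additional off-diagonal sum of mean zero and variance at most $2\alpha^2|Q|\|\varphi\|_2^2$.

Second, we show that $\Phi^0$ is usually small and nearly constant on each subsquare. Let $\Phi^0_s$ be the part of $\Phi^0$ due to points with $t_p\le s$. Let $\mathcal G$ be the event that
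$$|\Phi_s^0(z_q)|\le d,\qquad|\Phi^0_s(z)-\Phi^0_s(z_q)|\le T^{-2}\quad(z\in q)\tag{16}$$
for all $s$ and all subsquares $q$. Consider
$$Z_s(z)=\alpha\sum_{p\in Q^\circ,\ t_p\le s}\sigma_p\nabla\varphi(z-p),$$
which is a martingale in $s$ and is smooth in $z$. We have $\Phi_s^0(z)=Z_{\min(s,t)}(z)$ in the causal case and $\Phi_s^0(z)=Z_s(z)$ otherwise. With $r=r_{j-1}$, it suffices to bound
$$\sup_s|Z_s(z_q)|,\qquad\sup_s\sup_{z\in q}|Z_s(z)-Z_s(z_q)|,\qquad\sup_{t_q\le s\le t_q+r}|Z_s(z_q)-Z_{t_q}(z_q)|.$$
By (5) and Doob's inequality, their $L^\ell$ norms are at most $C_\ell\sqrt{\Lambda/T}$, $C_\ell/G$, and $C_\ell/\sqrt G$, respectively. For the second bound, we also use Minkowski's inequality and the fact that the oscillation of a smooth $F$ on $q$ is at most $C\langle r|\nabla F|+r^2|\nabla^2F|\rangle_q$. For the third, we use that the integral of $|\nabla\varphi|^2$ over a strip of width $r$ is at most $Cr/u_j$. There are $O(T^{12h})$ subsquares. Markov's inequality with a large fixed $\ell$ therefore gives
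$$\mathrm P(\mathcal G^c)\le CT^{-10}.\tag{17}$$

Third, we construct the certificate. In the causal case, let $\tau$ be the first $s$ at which (16) fails, with $\tau=\infty$ on $\mathcal G$. Retain $\varphi_p$ only if $t_p\le\tau$, a condition determined by the earlier points. One point changes the field by at most $C/G$, so the retained field $\Phi^0_\tau$ always satisfies (16) with $2d$ and $2T^{-2}$ in place of $d$ and $T^{-2}$. On each $q$, add the level-$(j-1)$ certificate for $P+\Phi^0_\tau(z_q)$. This vector lies in $K$ and is known at time $t_q$.

In the clairvoyant case, use the zero certificate on $\mathcal G^c$. On $\mathcal G$, use the preliminary certificate plus the level-$(j-1)$ certificates for $P+\Phi^0(z_q)$. In both cases, the bound on $|P+\Phi|_\infty$ follows by induction.

Finally, we estimate the gain. Put $Y_q=\Phi^0(z_q)$ and $Y_q'=Y_q1\{|Y_q|\le d\}$. These vectors are independent of the points in $q$, because $\nabla\varphi$ vanishes for $|z|<u_j/C$. Let $g'$ be $g^0$ plus the gains of the level-$(j-1)$ certificates for the vectors $P+Y_q'$.

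By (15), independence, and induction, $(\mathrm Eg'^2)^{1/2}\le j|Q|$. The same argument applies to $g$ in the causal case, and $|g|\le|g'|$ in the clairvoyant case. This proves the second part of (13). Since $g=g'$ on $\mathcal G$, (17) and Cauchy–Schwarz give $|\mathrm Eg-\mathrm Eg'|\le CT^{-4}|Q|$.

Taylor's theorem gives
$$w(P+Y_q')\ge w(P)+\nabla w(P)\cdot Y_q-\tfrac12Y_q^\top AY_q-C|Y_q|^3,$$
where the cubic term also covers the case $|Y_q|>d$. We have $\mathrm EY_q=0$ and $\mathrm E|Y_q|^3\le C(\Lambda/T)^{3/2}$. By (14) and the choice of $\alpha$,
$$\mathrm EV_{j-1}(P+Y_q')\ge V_{j-1}(P)-\alpha\Lambda/2-CT^{-1/2}.$$
Adding the gain in (15) leaves a net increase of $\alpha\Lambda/2-O(T^{-1/2})$ per unit area. Concavity of the square root gives $\alpha\Lambda/2\ge V_j(P)-V_{j-1}(P)$, which completes the induction. ■

**Theorem 2 (A Lower Bound on the Weighted Cost):** *In each practical system, every policy satisfies $S/m+mD\ge(1-o(1))\Gamma(m)$ as $m\to\infty$, uniformly over policies.*

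*Proof:* We may assume that $S<\infty$. Lemma 6 and Lemma 7, with $j=J$ and $P=0$, give
$$\mathrm E\operatorname{Len}(Q)\ge cR^2\sqrt T\Big(\sqrt{1+\eta-2/h}-\sqrt\eta-o(1)\Big),$$
where the error does not depend on the policy. Apply this to the $n$ frames over one time interval of duration $m^2\Delta$, sum, and use (4). Let $m\to\infty$, and then let $n,h\to\infty$ and $\eta\to0$. ■

## VI. Mean Waiting Time

We now convert the weighted cost into a constraint on band occupancy.

**Theorem 3 (Least Mean Waiting Time):** *Under the assumptions of Section II, as $\varepsilon\to0$,*
$$W_\chi(\varepsilon)=(1+o(1))\,\frac{\chi\,\omega}{8\pi}\Big(\int_{b_-}^{b_+}\sqrt{f(x)}\,dx\Big)^2\,\frac{\ln(1/\varepsilon)}{\varepsilon}.\tag{18}$$
*In particular, the ratio of the causal optimum to the clairvoyant optimum tends to 2.*

*Proof:* Write $\Gamma(m)=\Gamma_0\sqrt{\ln m}$, and set $m_\varepsilon=\Gamma_0\sqrt{\ln(1/\varepsilon)}/(4\varepsilon)$. If $\beta\le\rho+\varepsilon$, then $D\le2\varepsilon$ by (1). Theorem 2 at $m_\varepsilon$ gives
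$$S\ge(1-o(1))\,m_\varepsilon\Gamma(m_\varepsilon)-2\varepsilon m_\varepsilon^2=(1-o(1))\,\frac{\Gamma_0^2\ln(1/\varepsilon)}{8\varepsilon}.$$
Since $\Gamma_0^2=2\lambda(\chi\omega/\pi)(\int\sqrt f)^2$, (1) gives the lower bound in (18).

For the upper bound, take the policies of Theorem 1. Let $(s,d)$ be a limit point of $\big(S/(m\Gamma(m)),\ mD/\Gamma(m)\big)$, so that $s+d\le1$. Applying Theorem 2 to the same policies with weight $um$ gives $s/u+ud\ge1$ for every fixed $u>0$. Hence $2\sqrt{sd}\ge1$, which forces $s=d=1/2$.

Now take $m=(1+\delta)m_\varepsilon$. Then $D\sim2\varepsilon/(1+\delta)$, so the occupancy constraint holds for small $\varepsilon$. Also, $S\sim(1+\delta)\Gamma_0^2\ln(1/\varepsilon)/(8\varepsilon)$. Letting $\delta\to0$ completes the proof. ■

*Remark 1:* The leading term does not depend on the arrival rate. It depends on the lengths only through $(\int\sqrt f)^2$, the exponential of their Rényi entropy of order $1/2$. For uniform lengths, the causal coefficient lies between $0.0397(b_+-b_-)$ and $0.0443(b_+-b_-)$.

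*Remark 2:* The causal lower bound covers every buffering-time rule in steady state, including first-come, first-served rules such as that of [2]. The upper bound uses reordering and knowledge of both queues. The result is asymptotic in $\ln(1/\varepsilon)$, and we do not claim that (18) is numerically accurate for moderate $\varepsilon$.

## VII. Conclusion

In this study, we determined the leading term of the least mean waiting time of practical full-duplex communication near its minimum band occupancy. The result holds for symmetric Poisson traffic with a positive continuous length density on a compact interval, and with at most one packet per direction in each transmission. Simultaneous starts do not prevent the occupancy from approaching $\rho$, but they raise the waiting time from $O(1/\varepsilon)$ to order $\varepsilon^{-1}\ln(1/\varepsilon)$. Perfect prediction of the traffic halves the leading term, whereas equal packet lengths or separate starts remove the logarithm.

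## Appendix A
## Proof of Lemma 2

Assume that $\rho+\varepsilon<1$. Divide time into periods of length $\tau=2b_+/\varepsilon$ with a uniform phase, and open the band for the first $(\rho+\varepsilon)\tau$ of each period. Each node sends, back to back, the packets present at the start of the period for as long as they fit. It either sends all of them or sends work of at least $\rho\tau+b_+$.

The work arriving at a node in one period has mean $\rho\tau$ and variance at most $\lambda b_+^2\tau$. The leftover work is therefore dominated by a Lindley recursion with drift $-b_+$, and its mean is at most $\lambda b_+\tau/2$ by Kingman's bound. The mean backlog is $O(\tau)$, so $W=O(1/\varepsilon)$. If all lengths are equal, the transmissions of the two nodes are aligned, and the same policy is allowed in the practical system.

## Appendix B
## Proof of Lemma 3

The function $L$ is Lipschitz because $K$ is bounded, and $L\ge|\cdot|_1$ because $w\ge0$. Suppose that a boundary point $P_*$ is a maximizer. Then $w(P)\le|\xi||P-P_*|$ on $K$. Let $\mathcal C$ be the interior of the convex hull of $P_*$ and the disc $\{|P|\le1/2\}$. Concavity gives $|\nabla w(P)|\le w(P)/\operatorname{dist}(P,\partial K)$, so $\nabla w$ is bounded on $\mathcal C$. However, $\nabla w$ is injective, and the area of $\nabla w(\mathcal C)$ is $\int_{\mathcal C}w^{-2}=\infty$. This is a contradiction.

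The maximizer is therefore interior and solves $-\nabla w(P)=\xi$. By the inverse function theorem, $L$ is smooth and $\nabla^2L(\xi)=(-\nabla^2w(P))^{-1}$. Equation (2) gives the determinant.

To bound $\omega$, let $v$ be concave, positive and smooth inside $K$, continuous on $K$, and zero on $\partial K$. If $v^2\det\nabla^2v\le1$, then $v\le w$. Otherwise, at a positive maximum of $v-w$ we would have $\det\nabla^2v\ge\det\nabla^2w=w^{-2}>v^{-2}$. In the same way, $v^2\det\nabla^2v\ge1$ implies $v\ge w$.

The concave function $s(x,y)=\sqrt{(1-x^2)(1-y^2)}$ satisfies $s^2\det\nabla^2s=1-x^2y^2\le1$. Hence $\omega\ge1$.

Next, take $v=\sqrt{10/9}\,s^{9/10}$ and $u=|xy|$. Using $x^2+y^2\ge2u$ and $s\le1-u$, we obtain
$$v^2\det\nabla^2v=s^{-2/5}\Big(1-x^2y^2+\frac{x^2+y^2+2x^2y^2}{10}\Big)\ge\frac{1+0.2u-0.8u^2}{(1-u)^{2/5}}.$$
For $u\le3/4$, the numerator is at least $1-0.4u\ge(1-u)^{2/5}$. For $u'=1-u\le1/4$, the numerator is at least $0.4+1.2u'$, while the denominator is at most $4^{-2/5}(0.6+1.6u')\le0.36+0.96u'$. Thus $v\ge w$, and $\omega\le10/9$.
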